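# The Optimal Number of Rounds for Distributed Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoCoA framework of Jaggi et al. trains a linear model on $K$ machines, each sending one vector per round. For smooth losses with condition number $\kappa$ and evenly split data, its worst-case guarantee is $\tilde O(K+\kappa)$ rounds. Its accelerated successors need $\tilde O(\sqrt\kappa)$. We give a geometrically convergent method, with the same message size and assumptions, that needs $\tilde O(1+(\kappa/K)^{1/3})$ rounds. We also prove that this is optimal up to logarithmic factors for every $K\ge2$, among all randomized protocols whose numbers have logarithmic length. The lower bound shows that two machines must exchange $\tilde\Omega(d^2)$ bits to solve polynomially conditioned ridge regression in dimension $d$ to inverse polynomial accuracy.

## 1 Introduction

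When training data is spread over a cluster, running time is often determined by how often the machines synchronize. Jaggi et al. [1] proved that a geometric rate is possible with one vector per machine per round, however the data is partitioned. This paper determines the best such rate, up to logarithmic factors.

Let $\kappa=1/(\lambda\gamma)$, where $\lambda$ is the regularization parameter and the losses are $(1/\gamma)$-smooth. For equal block sizes and $\kappa\ge K$, the worst-case bounds are as follows, with logarithms omitted.

| Method | Rounds |
|---|---|
| CoCoA [1] | $K+\kappa$ |
| CoCoA+ [2] | $\kappa$ |
| Accelerated dual methods [3], accelerated gradient descent | $\sqrt\kappa$ |
| **Theorem 2** | $(\kappa/K)^{1/3}$ |
| **Lower bound for all protocols (Theorem 4)** | $(\kappa/K)^{1/3}$ |

Our method spends some of its rounds collecting a small sample of feature vectors at the master. The master reuses this sample throughout an accelerated proximal point method. The loss functions stay on the workers, which send only short tables of derivative values.

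**Related Work.** The closest precursor of the upper bound is the sample reuse framework of Jin, Karmarkar, Sidford and Wang [5]. If each loss is determined by a transmittable label, the exponent $1/3$ can be obtained by balancing their two query bounds. Theorem 2 covers arbitrary smooth losses known only to the workers, as in [1], and gives an explicit geometric rate. Earlier lower bounds of comparable strength restrict the algorithm, restrict interaction, or use unbounded condition numbers. To our knowledge, Theorem 4 is the first without these restrictions. Section 5 gives details.

**Paper Outline.** Section 2 fixes the problem and Section 3 presents the method. Section 4 states the upper and lower bounds, and Section 5 compares them with earlier work. The proofs are in the appendix.

## 2 Setup

As in [1, 8], we consider the primal and dual problems

$$\min_{w\in\mathbb R^d}\ P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(x_i^Tw),\tag{1}$$

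$$\max_{\alpha\in\mathbb R^n}\ D(\alpha):=-\frac\lambda2\|A\alpha\|^2-\frac1n\sum_{i=1}^n\ell_i^*(-\alpha_i).\tag{2}$$

Here $A$ has columns $x_i/(\lambda n)$, we have $\|x_i\|\le1$, and each $\ell_i$ is convex with $(1/\gamma)$-Lipschitz derivative. The optima satisfy $P(w^*)=D(\alpha^*)$.

Worker $k$ holds the pairs $(x_i,\ell_i)$ for $i\in\mathcal I_k$. The partition is arbitrary. Put $n_k=|\mathcal I_k|$, $\tilde n=\max_kn_k$, and

$$\kappa:=\frac1{\lambda\gamma},\qquad\rho:=\frac{\tilde n}{\lambda n\gamma}.$$

For equal blocks, $\rho=\kappa/K$. The function $P$ is $\lambda$-strongly convex and $\lambda(1+\kappa)$-smooth.

In one *round*, the master broadcasts a vector in $\mathbb R^d$ and each worker returns a vector in $\mathbb R^d$. The master starts with no data.

Define $\alpha(w)_i:=-\ell_i'(x_i^Tw)$, so that $\nabla P(w)=\lambda(w-A\alpha(w))$. The Fenchel–Young inequality and its equality case give

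$$P(w)-D(\alpha)\ge\frac\lambda2\|w-A\alpha\|^2,\qquad P(w)-D(\alpha(w))=\frac{\|\nabla P(w)\|^2}{2\lambda}.\tag{3}$$

## 3 Method Description

The method runs in stages. Each stage approximately computes a sequence of proximal points

$$\operatorname{prox}(y):=\arg\min_zF_y(z),\qquad F_y(z):=P(z)+\frac\mu2\|z-y\|^2,$$

and rounds each one to a randomly shifted grid. With high probability the rounding removes all dependence on the sample, which can therefore be used again.

**Notation.** We write $A_{[k]},\alpha_{[k]}$ for the blocks of worker $k$. A stage receives a point $w^{(0)}$, a radius $R\ge\|w^{(0)}-w^*\|$, and an accuracy parameter $Q\ge100d(1+\kappa)$. It uses

$$m=\lceil\rho^{1/3}\rceil,\qquad\mu=20\lambda m^2,\qquad\omega=(1+20m^2)^{-1/2},\qquad\tau=R/Q^{10},$$

$$S=\lceil4\omega^{-1}\ln Q\rceil,\qquad H=\lceil210\ln Q\rceil,\qquad J=\lceil12\log_2Q\rceil.$$

> **Algorithm 1: One stage**
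>
> If $d<2m(J+1)$, run the center of gravity method of Appendix A.3. Otherwise:
>
> 1. Each worker $k$ draws $H$ batches of $m$ indices, independently and uniformly from $\mathcal I_k$, and sends the corresponding vectors $x_i$.
> 2. Set $w^{(-1)}=w^{(0)}$. For $t=0,\dots,S-1$:
>    - Set $y=w^{(t)}+\frac{1-\omega}{1+\omega}(w^{(t)}-w^{(t-1)})$ and $z=y$.
>    - For $h=1,\dots,H$, update $z$ by Procedure A, using batch $h$ of every worker.
>    - Let $w^{(t+1)}$ be the nearest point to $z$ in a fresh, uniformly random translate of $(R/Q^4)\mathbb Z^d$.
> 3. Return $w^{(S)}$.

The master needs a substitute for each sampled loss. At the current point $z$, let

$$b_i(u):=\ell_i(x_i^Tz+u)-\ell_i(x_i^Tz)-\ell_i'(x_i^Tz)\,u.$$

The *table* of example $i$ lists $b_i'(2u)$ at the knots $u=\pm2^a\tau$, $0\le a\le J$. Let $\hat b_i'$ interpolate these values and $\hat b_i'(0)=0$ linearly, and continue with slope $2/\gamma$ beyond the extreme knots. Set $\hat b_i(u)=\int_0^u\hat b_i'$.

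> **Procedure A: A sampled step at $(y,z)$, with batch $\mathcal B_k$ from worker $k$**
>
> 1. The master broadcasts $z$. Worker $k$ returns $A_{[k]}\alpha(z)_{[k]}$, from which the master forms $g=\nabla F_y(z)$.
> 2. In a second round, worker $k$ returns the $m$ tables for $\mathcal B_k$.
> 3. The master computes an approximate minimizer $\Delta$ of
> $$M(\Delta):=g^T\Delta+\frac{\lambda+\mu}2\|\Delta\|^2+\sum_{k=1}^K\frac{n_k}{nm}\sum_{i\in\mathcal B_k}\hat b_i(x_i^T\Delta).$$
> 4. Return $z+\Delta$ if $\|z+\Delta-y\|\le Q^2R$, and $y$ otherwise.

The *restarted method* maintains a dual vector $\alpha$ on the workers. It runs a stage with

$$w^{(0)}=A\alpha,\qquad R=\|\nabla P(w^{(0)})\|/\lambda,\qquad Q=100d(1+\kappa)^4.$$

If $R=0$, the stage simply returns $w^{(0)}=w^*$. Given the output $w$, the method replaces $\alpha$ by $\alpha(w)$ if this increases $D$, and repeats. These operations add $O(1)$ rounds per stage.

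## 4 Convergence Analysis

Write $\varepsilon_y(z):=F_y(z)-\min F_y$ for the suboptimality in a proximal subproblem.

**Assumption 1 (Accuracy of the inner solver).** Step 3 of Procedure A uses a deterministic routine whose output is within distance $\tau$ of the minimizer of $M$.

Since $M$ is explicit, smooth and strongly convex, gradient descent meets this requirement without communication.

**Proposition 1.** *Fix $y,z$ with $\|\nabla P(y)\|\le\mu Q^2R/2$ and $\|z-y\|\le Q^2R$. Over the draw of its batches, Procedure A returns a point $z^+$ with*

$$\mathbf E[\varepsilon_y(z^+)]\le0.9\,\varepsilon_y(z)+20\mu Q\tau^2.$$

**Theorem 2.** *Consider any problem from Section 2, and let Assumption 1 hold.*

*(a) Algorithm 1 uses $O((1+\rho^{1/3})\ln^2Q)$ rounds. With probability at least $1-1/Q$, its output satisfies $\|w-w^*\|\le R/Q$.*

*(b) Let $\Lambda=\ln(3d(1+\kappa))$ and $D(\alpha^{(0)})>-\infty$. After $T$ rounds of the restarted method,*

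$$\mathbf E\big[D(\alpha^*)-D(\alpha^{(T)})\big]\le e^{-\Lambda\lfloor T/T_0\rfloor}\big(D(\alpha^*)-D(\alpha^{(0)})\big),\qquad T_0=O\big((1+\rho^{1/3})\Lambda^2\big).$$

*All implied constants are absolute.*

Relative accuracy $\epsilon$ therefore costs

$$O\big((1+\rho^{1/3})\,\Lambda\,(\Lambda+\ln(1/\epsilon))\big)$$

rounds. Theorem 2 of [1], with its general bound $\sigma=\tilde n$, gives $K(1+\rho)\ln(1/\epsilon)$ even for exact local solves. On favorable data, where their parameter $\sigma$ is small, their bound can be the better one. Alternating the two methods and keeping the better dual vector achieves both bounds within a constant factor.

A lower bound must limit precision, since one real number could encode a whole dataset. Our method needs only short numbers.

**Lemma 3.** *Suppose $\ell_i\ge0$ and $\ell_i(0)\le1$, and let $\epsilon\in(0,1)$. One stage with $w^{(0)}=0$, $R=\sqrt{2/\lambda}$ and $Q=100d(1+\kappa)/\epsilon$ gives $P(w)-P(w^*)\le\epsilon$ with probability at least $0.99$. It can be implemented with $O(\log(KQ))$ bits per transmitted number.*

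**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $K\ge2$ and every sufficiently large $\rho$, there is a family of ridge regression problems of the form (1), with equal blocks, labels in $[-1,1]$, and*

$$\frac{\tilde n}{\lambda n\gamma}\le\rho,\qquad d=\Theta(\rho^{1/3}\log^2\rho),\qquad n=Kd/2.$$

*Consider any randomized protocol whose master outputs $w$ with $P(w)-P(w^*)\le n^{-2}$, with probability at least $1/2$ on every problem in the family. Its workers must send at least $d^2/\log^Cd$ bits in the worst case. If each number has $b$ bits, the protocol needs at least*

$$\frac{\rho^{1/3}}{b\log^C\rho}$$

*rounds. This holds even with unlimited computation and free messages from the master.*

Lemma 3 solves this family in $O(\rho^{1/3}\log^2n)$ rounds with $b=O(\log n)$. The two bounds thus match, within one model, up to powers of $\log n$.

**Note:** The upper bound extends to $1$-Lipschitz losses such as the hinge loss. Replace each loss by its Moreau envelope with $\gamma=\epsilon$, which lowers it by at most $\epsilon/2$. Apply Theorem 2(a) with $w^{(0)}=0$, $R=1/\lambda$ and $Q=100d(1+\kappa)$. For equal blocks this gives accuracy $\epsilon$, with probability at least $0.99$, in $\tilde O(1+(K\lambda\epsilon)^{-1/3})$ rounds. This is a $T^{-3}$ rate, where accelerated CoCoA+ [4] has $T^{-2}$.

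## 5 Related Work

**Distributed Primal-Dual Methods.** CoCoA+ [2] removed the additive dependence on $K$ from [1], and [3, 4] added acceleration. These methods need only the sum of the workers' vectors. Ours uses the vectors individually and discloses sampled features to the master, which matters when data is confidential. Other methods [9, 10] gain from statistically similar blocks or from control over data placement. We assume neither.

**Sampling and Acceleration.** Our outer loop is an accelerated proximal point method [11, 12]. Jin et al. [5] showed that it can reuse samples if its subproblems are solved accurately and then perturbed. This gives $\tilde O(\sqrt{\mu/\lambda})$ full gradients and $\tilde O(1/(\gamma\mu))$ samples. We use their idea, implemented by random rounding in the manner of Saks and Zhou [13].

A sample in [5] grants free access to that function's gradient at all future points. For a loss held by a worker, each adaptive access would cost a round. The tables remove this cost. Their analysis uses the replace-one stability argument of [14]. A cube root also arises, by a different mechanism, in first-order optimization over $\ell_1$ balls [15].

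**Lower Bounds.** Arjevani and Shamir [6] prove a square-root lower bound for a restricted class of algorithms on general smooth functions. It does not conflict with Theorem 2, because $\|x_i\|\le1$ bounds the trace of the loss Hessian as well as its norm.

For unrestricted protocols, Tsitsiklis and Luo [7] left a gap between linear and quadratic dependence on $d$, and the bound of [16] is also nearly linear in $d$. Quadratic bounds are known for one round or one pass [6, 17], for exact or relative-error solutions without a condition number bound [18], and for membership oracles [19]. Theorem 4 gives a nearly quadratic bound for fully interactive protocols at inverse polynomial accuracy.

Its proof draws on three earlier ideas:

- conditioning a random matrix on exposed directions, as in matrix-vector lower bounds [20, 21];
- density-restoring partitions [22];
- Cauchy–Schwarz estimates for interleaved group products [23].

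The new ingredient is the mixing estimate of Lemma 7.

## 6 Conclusion

In the setting of [1], the worst-case number of rounds is $(\tilde n/(\lambda n\gamma))^{1/3}$ up to logarithmic factors. The results are theoretical. We have run no experiments, and the constants and logarithmic powers are not optimized. The exact logarithmic factors remain open, as does the best rate when the master sees only the sum of the workers' messages.

## A Proof of Theorem 2 – Convergence of the Method

Since $m\le1+\kappa$, we have $1/\omega\le5m\le Q/20$ and $S\le Q^2$. We also use the following fact here and in Appendix B. If $f$ is convex and $L$-smooth and attains its minimum, then $\sqrt{f-\min f}$ is $\sqrt{L/2}$-Lipschitz. This follows from $\|\nabla f\|^2\le2L(f-\min f)$.

### A.1 The Outer Loop with Errors

The Moreau envelope $\phi(y)=\min F_y$ is $\mu$-smooth and $\omega^2\mu$-strongly convex. Its minimizer is $w^*$, and $\operatorname{prox}(y)=y-\nabla\phi(y)/\mu$. We use the standard potential for Nesterov's method,

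$$V(w,w^-):=\phi(w)-\phi(w^*)+\frac\mu2\|w-(1-\omega)w^--\omega w^*\|^2.$$

Let $y=w+\frac{1-\omega}{1+\omega}(w-w^-)$, $g=\nabla\phi(y)$ and $w^+=y-g/\mu$. For every $u$, smoothness and strong convexity give

$$\phi(w^+)\le\phi(u)+g^T(y-u)-\frac{\|g\|^2}{2\mu}-\frac{\omega^2\mu}2\|y-u\|^2.$$

Combine $u=w$ and $u=w^*$ with weights $1-\omega$ and $\omega$. With $a=y-(1-\omega)w-\omega w^*$, completing the square yields

$$V(w^+,w)\le(1-\omega)(\phi(w)-\phi(w^*))+\frac\mu2\big(\|a\|^2-\omega^3\|y-w^*\|^2\big).$$

The definition of $y$ gives

$$a=(1-\omega)\big[w-(1-\omega)w^--\omega w^*\big]+\omega\big[\omega(y-w^*)\big].$$

By convexity of the squared norm, $V(w^+,w)\le(1-\omega)V(w,w^-)$.

The function $\sqrt V$ is $\sqrt\mu$-Lipschitz in its first argument, and $V(w^{(0)},w^{(0)})\le\mu R^2$. Suppose every proximal point is computed within distance $R/Q^3$. Using $\sqrt{1-\omega}\le1-\omega/2$ and strong convexity of $\phi$,

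$$\|w^{(t)}-w^*\|\le\frac{\sqrt2}\omega\Big(e^{-\omega t/2}R+\frac{2R}{\omega Q^3}\Big)\le\frac{QR}{14}\Big(e^{-\omega t/2}+\frac1{10Q^2}\Big).\tag{4}$$

At $t=S$ this is at most $R/Q$. It is always at most $QR/12$. Hence every extrapolated point satisfies $\|y-w^*\|\le QR/4$, and so $\|\nabla P(y)\|\le\mu Q^2R/2$.

### A.2 Reusing the Sample

Define an *ideal run* that uses the same grids as Algorithm 1 but rounds the exact point $\operatorname{prox}(y)$. Its rounding errors are at most $\sqrt dR/Q^4\le R/Q^3$, so (4) applies. Its extrapolated points $\bar y_t$ depend only on earlier grids. In particular, they are independent of the batches.

Let $\bar z_t$ be the result of the $H$ inner steps with center and starting point $\bar y_t$. Given $\bar y_t$, each of these steps uses a batch independent of its input. Also $\varepsilon_{\bar y_t}(\bar y_t)\le\mu Q^4R^2$ and $0.9^H\le Q^{-21}$. Proposition 1 and strong convexity give

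$$\mathbf E\|\bar z_t-\operatorname{prox}(\bar y_t)\|^2\le(2Q^{-17}+400Q^{-19})R^2\le Q^{-16}R^2.$$

A random grid of width $\delta$ rounds two fixed points $u,v$ differently with probability at most $\|u-v\|_1/\delta$. Grid $t$ is independent of $(\bar y_t,\bar z_t)$. It therefore rounds $\bar z_t$ and $\operatorname{prox}(\bar y_t)$ differently with probability at most $\sqrt d\,Q^{-4}\le Q^{-3}$.

With probability at least $1-S/Q^3\ge1-1/Q$, this happens for no $t$. By induction on $t$, the actual and ideal runs then coincide.

A worker's tables contain $2m(J+1)\le d$ numbers and fit in one vector. The number of rounds is thus $Hm+2SH=O(m\ln^2Q)$.

### A.3 Small Dimension

Suppose $d<2m(J+1)$. Start with the ball of radius $2R$ about $w^{(0)}$. At the centroid $z$ of the current body, use one round to obtain $g$ with $\|g-\nabla P(z)\|\le\lambda r_0$, where $r_0=R/Q^3$.

If $\|g\|\le\lambda R/(2Q)$, return $z$. In this case $\|z-w^*\|\le\|\nabla P(z)\|/\lambda\le R/Q$.

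Otherwise, intersect the body with $\{u:g^T(z-u)\ge0\}$. Now

$$\delta:=\|z-w^*\|\ge\frac R{4Q(1+\kappa)}\ge25Qr_0.$$

For $\|u-w^*\|\le r_0$ it follows that

$$g^T(z-u)\ge\lambda\delta^2-\lambda(1+\kappa)\delta r_0-\lambda r_0(\delta+r_0)>0.$$

So the ball of radius $r_0$ about $w^*$ is never cut. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [24]. The method therefore stops within $O(d\ln Q)=O(m\ln^2Q)$ rounds. This completes part (a).

### A.4 Restarts

Let $\varepsilon=D(\alpha^*)-D(\alpha)$ at the start of a stage. We have

$$\|A\alpha-w^*\|\le R\le(1+\kappa)\|A\alpha-w^*\|,$$

so the first part of (3) gives $\lambda R^2/2\le(1+\kappa)^2\varepsilon$. If the stage succeeds, the second part gives

$$P(w)-D(\alpha(w))\le\frac{\lambda(1+\kappa)^2R^2}{2Q^2}\le\frac{(1+\kappa)^4}{Q^2}\varepsilon\le\frac\varepsilon Q.$$

If it fails, the dual value does not decrease. Each stage therefore multiplies the expected dual error by at most $2/Q\le e^{-\Lambda}$. Since $\ln Q=O(\Lambda)$, part (b) follows. ∎

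## B Proof of Proposition 1 – Progress of a Sampled Step

Put $\beta=1/\gamma$. Let $\hat\Delta$ minimize $M$, and let $\bar M=\mathbf EM$ be the average over batches.

### B.1 Accuracy of the Tables

**Lemma 5.** *Each $\hat b_i$ is convex and $2\beta$-smooth. For all $u$ we have $\hat b_i(u)\ge b_i(u)-\beta\tau^2$. For $|u|\le2^J\tau$ we have $\hat b_i(u)\le\frac14b_i(4u)+\beta\tau^2$.*

*Proof.* The function $u\mapsto b_i'(2u)$ is nondecreasing and $2\beta$-Lipschitz, and $\hat b_i'$ inherits both properties.

By symmetry, consider $u\ge0$. On $[2^a\tau,2^{a+1}\tau]$ with $a<J$, monotonicity gives

$$b_i'(u)\le b_i'(2^{a+1}\tau)\le\hat b_i'(u)\le b_i'(2^{a+2}\tau)\le b_i'(4u).$$

Beyond the last knot, the slope $2\beta$ preserves $\hat b_i'\ge b_i'$. On $[0,\tau]$, both derivatives lie in $[0,2\beta u]$. Integration gives both bounds. ∎

### B.2 Stability of the Sampled Problem

**Lemma 6.** *For every fixed $\Delta$, we have $\mathbf E[\bar M(\hat\Delta)]\le\frac12\bar M(\Delta)$.*

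*Proof.* Write the sampled part of $M$ as $\sum_af_a$, with one term per draw. The $f_a$ are independent and convex, and $f_a(0)=0$, $\nabla f_a(0)=0$. They are $\beta_0$-smooth, where

$$\beta_0=\frac{2\beta\tilde n}{nm}=\frac{2\lambda\rho}m\le\frac\mu{10}.$$

Let $h_a=\nabla f_a(\hat\Delta)$. Smoothness and convexity give $\|h_a\|^2\le2\beta_0(h_a^T\hat\Delta-f_a(\hat\Delta))$. Optimality of $\hat\Delta$ gives

$$-M(\hat\Delta)=\frac{\lambda+\mu}2\|\hat\Delta\|^2+\sum_a\big(h_a^T\hat\Delta-f_a(\hat\Delta)\big).$$

Therefore

$$\sum_a\|h_a\|^2\le-2\beta_0M(\hat\Delta).\tag{5}$$

Replace $f_a$ by an independent copy $\tilde f_a$. Call the new minimizer $\hat\Delta^a$, and set $\tilde h_a=\nabla\tilde f_a(\hat\Delta^a)$. Then $\tilde h_a$ has the same law as $h_a$. The $\mu$-strongly convex function $M-f_a$ has gradients $-h_a$ and $-\tilde h_a$ at the two minimizers. Hence

$$\|\hat\Delta^a-\hat\Delta\|\le(\|h_a\|+\|\tilde h_a\|)/\mu.$$

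By exchangeability, smoothness and (5),

$$\begin{aligned}\mathbf E[\bar M(\hat\Delta)-M(\hat\Delta)]&=\sum_a\mathbf E[f_a(\hat\Delta^a)-f_a(\hat\Delta)]\\&\le\Big(\frac2\mu+\frac{2\beta_0}{\mu^2}\Big)\sum_a\mathbf E\|h_a\|^2\le-0.44\,\mathbf EM(\hat\Delta).\end{aligned}$$

Since $M(\hat\Delta)\le0$, we conclude that $\mathbf E\bar M(\hat\Delta)\le\frac12\mathbf EM(\hat\Delta)\le\frac12\bar M(\Delta)$. ∎

### B.3 Completing the Proof

The definition of $b_i$ gives the identity

$$F_y(z+\Delta)-F_y(z)=g^T\Delta+\frac{\lambda+\mu}2\|\Delta\|^2+\frac1n\sum_ib_i(x_i^T\Delta).$$

The function $\bar M$ is the right side with $\hat b_i$ in place of $b_i$.

Let $\Delta^*=\operatorname{prox}(y)-z$. Since $\|\operatorname{prox}(y)-y\|\le\|\nabla P(y)\|/\mu$, we have $\|\Delta^*/4\|\le Q^2R\le2^J\tau$. Lemma 5 now gives

$$F_y(z+\hat\Delta)-F_y(z)\le\bar M(\hat\Delta)+\beta\tau^2,\qquad\bar M(\Delta^*/4)\le-\tfrac14\varepsilon_y(z)+\beta\tau^2.$$

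By Lemma 6,

$$\mathbf E\,\varepsilon_y(z+\hat\Delta)\le\tfrac78\varepsilon_y(z)+\tfrac32\beta\tau^2.$$

The function $F_y$ is $\mu Q$-smooth. Assumption 1 and the Lipschitz bound on $\sqrt{\varepsilon_y}$ show that the computed step satisfies

$$\varepsilon_y(z+\Delta)\le\tfrac{36}{35}\varepsilon_y(z+\hat\Delta)+18\mu Q\tau^2.$$

As $\beta\le\mu Q$, the claimed bound holds for $z+\Delta$. Finally, any point farther than $Q^2R\ge2\|\nabla P(y)\|/\mu$ from $y$ has value at least $F_y(y)$. So Step 4 cannot increase the error. ∎

## C Proof of Lemma 3 – Finite Precision

We have $\frac\lambda2\|w^*\|^2\le P(0)\le1$, so $R$ is valid. Theorem 2(a) gives error at most $(1+\kappa)/Q^2\le\epsilon$ with probability at least $0.99$.

Step 4 of Procedure A ensures, in every run, that

$$\|w^{(t+1)}-w^{(t)}\|\le\|w^{(t)}-w^{(t-1)}\|+2Q^2R.$$

All broadcast points therefore have norm at most $Q^{O(1)}R$. Nonnegativity and smoothness give $|\ell_i'(0)|\le\sqrt{2/\gamma}=\lambda R\sqrt\kappa$.

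Measure $z$ and $A_{[k]}\alpha_{[k]}$ in units of $R$, table entries in units of $\lambda R$, and features in units of $1$. All transmitted numbers then have magnitude at most $Q^{O(1)}$. Round them to multiples of $\xi$.

Rounding preserves the order and weak signs of table entries. The resulting model $\tilde M$ is thus still $\mu$-strongly convex. The derivatives $\ell_i'$ and $\hat b_i'$ are $2\lambda\kappa$-Lipschitz, the sample weights sum to one, and $\|\hat\Delta\|\le\|g\|/\mu\le Q^{O(1)}R$. Consequently,

$$\|\nabla\tilde M(\hat\Delta)-\nabla M(\hat\Delta)\|\le KQ^{O(1)}\xi\lambda R.$$

Take $\xi=Q^{-C}/K$ for a sufficiently large absolute constant $C$. Then the right side is at most $\mu\tau/2$, and the two minimizers are within $\tau/2$. Minimizing $\tilde M$ to distance $\tau/2$ satisfies Assumption 1. The same precision meets the gradient tolerance in Appendix A.3. ∎

## D Proof of Theorem 4 – The Lower Bound

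Apart from the notation of Section 2, symbols in this appendix are defined afresh. Let $N$ be sufficiently large, and set

$$L=\lceil\ln N\rceil,\qquad\eta=L^{-4},\qquad s=16L^2,\qquad j_0=\lfloor\eta^3N\rfloor,\qquad z=1-5L/j_0.$$

Two parties hold independent Haar-distributed tuples $\mathbf U,\mathbf V\in\mathrm U(N)^s$ of unitary matrices. We first show that they cannot cheaply estimate $\Phi(W)$, where

$$W=V_sU_s\cdots V_1U_1,\qquad\Phi(W):=\frac1N\operatorname{Re}\operatorname{tr}\frac{I+zW}{I-zW}=1+\frac2N\operatorname{Re}\sum_{a\ge1}z^a\operatorname{tr}W^a.\tag{6}$$

We then reduce this estimation problem to ridge regression.

Matrix norms are operator norms, and a *contraction* has norm at most one. For a contraction, each eigenvalue contributes a nonnegative amount to $\Phi$, and each zero eigenvalue contributes $1/N$. The terms $a>j_0$ in (6) total at most $2N^{-4}$ in absolute value.

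We use three published results.

**(F1) Concentration** [25, Theorem 5.17]. Give $\mathrm U(m)^s$, $m\ge3$, the metric $(\sum_c\|U_c-U_c'\|_F^2)^{1/2}$. Under Haar measure, every $1$-Lipschitz $f$ satisfies $\Pr(f\ge\mathbf Ef+u)\le e^{-c_*mu^2}$ for $u>0$, where $c_*>0$ is absolute.

**(F2) Coupling** [26]. Let $\nu_1,\nu_2$ be probability measures on a compact metric space. Suppose $\nu_1(\mathcal A)\le\nu_2(\mathcal A^u)+\varepsilon$ for every closed $\mathcal A$, where $\mathcal A^u$ is its closed $u$-neighborhood. Then they have a coupling in which the distance exceeds $u$ with probability at most $\varepsilon$.

**(F3) Moments of traces** [27, Theorem 2.1]. Let $W$ be Haar on $\mathrm U(N)$, and let $Z_a$ be independent standard complex Gaussians. If $\sum_aak_a\le N$ and $\sum_aal_a\le N$, then $\mathbf E\prod_a(\operatorname{tr}W^a)^{k_a}(\overline{\operatorname{tr}W^a})^{l_a}$ is unchanged when each $\operatorname{tr}W^a$ is replaced by $\sqrt aZ_a$.

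### D.1 Mixing of Spread Distributions

Let $(1-\eta^4)N\le m\le N$. A *cap* is a set

$$\{\mathbf U\in\mathrm U(m)^s:\ |y^*U_bB_{b-1}U_{b-1}\cdots B_aU_ax|\ge\eta\},$$

where $a\le b$, the vectors $x,y$ have unit length, and the $B_c$ are fixed contractions. Conditioning on all matrices except $U_b$ bounds its Haar measure by

$$(1-\eta^2)^{m-1}\le e^{-\eta^2N/2}.\tag{7}$$

Call a distribution *spread* if its Haar density is at most $e^{\eta^5N^2}$ and it gives every cap probability at most $e^{-\eta^2N/10}$. Haar measure is spread.

Let $r=\lfloor\eta^2N/200\rfloor$. Let $\Pi,\Pi'$ be fixed orthogonal projections of rank at most $r$. The unit spheres of their ranges have $\frac14$-nets of size at most $9^{2r}$. A union bound shows that, for spread $\mathbf U$,

$$\Pr\big(\|\Pi'U_bB_{b-1}\cdots B_aU_a\Pi\|>2\eta\big)\le9^{4r}e^{-\eta^2N/10}\le e^{-\eta^2N/20}.\tag{8}$$

**Lemma 7.** *If $\mathbf U,\mathbf V$ are independent and spread, then $W=V_sU_s\cdots V_1U_1$ satisfies*

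$$\|\mathbf E\,W^{\otimes j}\|\le N^{-4j}\qquad(1\le j\le j_0).$$

*Proof.* **Step 1: Coupling to Haar measure.** Put $u=\eta\sqrt r$ and $\varepsilon=e^{-\eta^5N^2}$. Since $mu^2=\Theta(\eta^4N^2)$, we have $e^{-c_*mu^2/4}\le\varepsilon^2$.

A closed set $\mathcal A$ with $\Pr(\mathbf U\in\mathcal A)>\varepsilon$ has Haar measure greater than $\varepsilon^2$. Applying (F1) to $-\operatorname{dist}(\cdot,\mathcal A)$ shows that the mean distance to $\mathcal A$ is at most $u/2$. Applying it to $\operatorname{dist}(\cdot,\mathcal A)$ then shows that $\mathcal A^u$ has Haar measure at least $1-\varepsilon$.

By (F2), we can couple $\mathbf U$ with a Haar tuple $\mathbf U^0$ at distance at most $u$, except with probability $\varepsilon$. Independently, couple $\mathbf V$ with $\mathbf V^0$.

Call the matrices $U_c-U_c^0$ and $V_c-V_c^0$ *differences*. They have norm at most $2$. When the relevant coupling succeeds, the singular value decomposition splits each into two parts:

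- a *low-rank part*, of rank at most $r$ and norm at most $2$;
- a *small part*, of norm at most $u/\sqrt r=\eta$.

**Step 2: Expansion.** Call the $j$ tensor factors *wires*. Each wire has $s$ slots for $U$-matrices and $s$ for $V$-matrices. Put $k=4Lj$, so that $js=4Lk$.

Visit all $U$-slots in a fixed order, substituting $U_c=U_c^0+(U_c-U_c^0)$. Stop expanding a term once it contains $k$ differences. In each term that ends with fewer than $k$, expand the $V$-slots in the same way, stopping at $3k$ differences. This produces three types of term.

| Type | $U$-slots | $V$-slots | Number of terms |
|---|---|---|---|
| I | $k$ differences, the rest unitary | all $V_c$ | $\le(4eL)^k$ |
| II | $<k$ differences, the rest $U_c^0$ | $3k$ differences, the rest unitary | $\le(4eL)^{4k}$ |
| III | $<k$ differences, the rest $U_c^0$ | $<3k$ differences, the rest $V_c^0$ | $\le4^{js}$ |

**Step 3: Types I and II.** Since $k\ln(1/\eta)=o(\eta^2N)$, both $\varepsilon$ and $3ke^{-\eta^2N/20}$ are at most $\eta^{2k}$.

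For a type I term, condition on a successful pair $(\mathbf U,\mathbf U^0)$. Split each difference into its two parts, giving $2^k$ summands. Consider a summand with $k_1$ low-rank parts. At least $k_1-j$ pairs of them are consecutive low-rank parts on one wire.

Between such a pair, after dividing small parts by $\eta$, lies an alternating product of $V$-matrices and fixed contractions. Apply (8) to $\mathbf V$, projecting onto the range of the earlier low-rank part and the row space of the later one. Except with probability $\eta^{2k}$, every pair contributes a factor $2\eta$. The summand then has norm at most

$$2^{k_1}(2\eta)^{(k_1-j)_+}\eta^{k-k_1}\le4^k\eta^{k-j}\le4^k\eta^{k/2}.$$

Each summand, and the unsplit term, always has norm at most $2^k$. Including both exceptional events, a type I term has expected norm at most $2\cdot8^k\eta^{k/2}$.

For type II, condition on a successful pair $(\mathbf V,\mathbf V^0)$ and split the $V$-differences, giving $2^{3k}$ summands. In a summand with $k_1$ low-rank parts, at least $k_1-j-k$ consecutive pairs have no $U$-difference between them. Apply (8) to the Haar tuple $\mathbf U^0$ for these pairs. Except with probability $\eta^{2k}$, the summand has norm at most

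$$2^k4^{3k}\eta^{2k-j}\le2^{7k}\eta^{3k/2}.$$

The unconditional norm bound is $2^{4k}$. So a type II term has expected norm at most $2\cdot2^{10k}\eta^{3k/2}$.

Since $\eta=L^{-4}$, the two types contribute at most $2(32e/L)^k$ and $2(2^{10}(4e)^4/L^2)^k$. For large $N$, each is at most $e^{-k}/3$.

**Step 4: Type III.** A *cell* consists of the two slots with index $c$ on one wire. Call it *defective* if it contains a difference. There are fewer than $4k=js/L$ defective cells. In each, expand the product of its two matrices as

$$M'M=\sum_{a,b,l}M'_{al}M_{lb}\,e_ae_b^*.$$

Fix unit vectors $p,p'$. The corresponding matrix element of the term becomes a linear combination of products $f_1f_2\,g(\mathbf U^0,\mathbf V^0)$, with total absolute weight at most $(4N^3)^{js/L}\le e^{4js}$. Here $f_1$ depends only on $(\mathbf U,\mathbf U^0)$, $f_2$ depends only on $(\mathbf V,\mathbf V^0)$, and $|f_1|,|f_2|\le1$. The remaining factor is

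$$g=p^*G_s\cdots G_1p'.$$

The operator $G_c$ acts as $V_c^0U_c^0$ on the $j_c$ wires whose cell $c$ is not defective, and as fixed matrix units on the others. Note that $\sum_cj_c\ge js/2$.

Two applications of Cauchy–Schwarz give

$$|\mathbf Ef_1f_2g|^4\le\mathbf E\Big[g(X,Y)\,\overline{g(X',Y)}\,\overline{g(X,Y')}\,g(X',Y')\Big],\tag{9}$$

where $X,X',Y,Y'$ are independent Haar tuples. Write the right side as a matrix element in the fourfold tensor product. Different indices $c$ are independent, so it is at most $\prod_c\|\Gamma_c'\Gamma_c\|$. Here, with $\pi(U)=U^{\otimes j_c}$ and independent Haar matrices $U,U',V,V'$,

$$\Gamma_c=\mathbf E[\pi(U)\otimes\bar\pi(U')\otimes\bar\pi(U)\otimes\pi(U')],\qquad\Gamma_c'=\mathbf E[\pi(V)\otimes\bar\pi(V)\otimes\bar\pi(V')\otimes\pi(V')].$$

Decompose the four copies of $\pi$ into irreducibles. Both operators are then block diagonal. By Schur orthogonality, their product vanishes on a block unless all four irreducibles are equivalent. On such a block, with irreducible dimension $\delta$, they project onto the unit vectors

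$$\frac1\delta\sum_{a,b}e_a\otimes e_b\otimes e_a\otimes e_b\qquad\text{and}\qquad\frac1\delta\sum_{a,b}e_a\otimes e_a\otimes e_b\otimes e_b.$$

These have inner product $1/\delta$.

The dimension $\delta$ counts semistandard tableaux of a fixed shape with $j_c$ boxes and entries at most $m$. Each choice of $j_c$ distinct entries gives at least one tableau, so $\delta\ge\binom m{j_c}\ge(m/j)^{j_c}$. Hence (9) is at most $(2\eta^3)^{js/2}$.

The expected sum of all type III terms therefore has norm at most

$$\big(4e^4(2\eta^3)^{1/8}\big)^{js}\le e^{-k}/3.$$

Adding the three types gives $\|\mathbf EW^{\otimes j}\|\le e^{-k}\le N^{-4j}$. ∎

### D.2 A Bound for Every Rectangle

**Lemma 8.** *Under Haar measure, every measurable rectangle $\mathcal R=\mathcal A\times\mathcal B\subseteq\mathrm U(N)^s\times\mathrm U(N)^s$ satisfies*

$$\mathbf E[\mathbf 1_{\mathcal R}\Phi(W)]\ge(1-2\eta^4)\Pr(\mathcal R)-e^{-\eta^7N^2}.$$

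*Proof.* A *frame of size $m$* is a map

$$W'\mapsto W_0+YW'X^*$$

from $\mathrm U(m)$ to $\mathrm U(N)$. Here $X,Y\in\mathbb C^{N\times m}$ have orthonormal columns. The matrix $W_0$ vanishes on the range of $X$ and maps its orthogonal complement isometrically onto that of the range of $Y$. Given a frame and two tuples in $\mathrm U(m)^s$, we evaluate $\Phi$ at the image of their interleaved product $W'$.

**Step 1: Spread tuples.** Expand $\operatorname{tr}(W_0+YW'X^*)^a$ for $a\le j_0$. There are at most $N^j$ words with $j$ occurrences of $W'$. Each has the form

$$\operatorname{tr}(B_1W'\cdots B_jW')=\operatorname{tr}\big(C_j(B_1\otimes\cdots\otimes B_j)W'^{\otimes j}\big),$$

where the $B_l$ are contractions and $C_j$ cyclically permutes tensor factors.

For independent spread tuples, Lemma 7 bounds the absolute expectation of each word by $N^{-3j}$. All words with $j\ge1$ thus contribute at most $2N^{-2}$. Since $W_0$ has at least $m$ zero eigenvalues, (6) gives

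$$\mathbf E\Phi\ge\Phi(W_0)-1/N\ge(m-1)/N.\tag{10}$$

**Step 2: Exposing paths.** Now let the tuples be Haar. Choose a unit vector at the input of one of the $2s$ matrices. Reveal its successive images through the remaining matrices, and its successive preimages through the earlier ones.

Each matrix, or its inverse, is applied to a vector independent of it. Given this path, the restrictions of the matrices to the orthogonal complements of the revealed vectors are therefore independent and Haar on $\mathrm U(m-1)$. We use one orthonormal basis, chosen measurably from the path, for each complement. The full product is then described by a frame of size $m-1$.

Membership in a given cap can be decided by applying at most $s$ matrices in turn to known vectors. For each application, expose the path through the component of that vector orthogonal to the inputs already exposed. Add arbitrary paths if needed to make exactly $s$.

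These paths determine membership in the cap. Given them, we have a frame of size $m-s$ and independent Haar tuples. Moreover, every rectangle restricts to a rectangle in the new tuples.

**Step 3: Induction.** Let $q=\lfloor\eta^4N/s\rfloor$. For $0\le i\le q$, put

$$m_i=N-(q-i)s,\qquad c_i=1-\eta^4-\frac1N-\frac i{N^2},\qquad\varepsilon_i=e^{-i\eta^2N/10}.$$

We claim that every frame of size $m_i$ and every rectangle satisfy

$$\mathbf E[\mathbf 1_{\mathcal R}\Phi]\ge c_i\Pr(\mathcal R)-\varepsilon_i.\tag{11}$$

Since $\Phi\ge0$, this is immediate when $\Pr(\mathcal R)\le\varepsilon_i$. That covers $i=0$. Otherwise, both $\mathcal A$ and $\mathcal B$ have measure at least $\varepsilon_i\ge e^{-\eta^6N^2}$.

While some cap meets the remainder of $\mathcal A$ in measure greater than $e^{-\eta^2N/5}\Pr(\mathcal A)$, remove that intersection. This removes at most $e^{\eta^2N/5}$ pieces and leaves a set $\mathcal A'$. Do the same for $\mathcal B$, and put $\mathcal R'=\mathcal A'\times\mathcal B'$.

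Suppose $\Pr(\mathcal R')\ge N^{-2}\Pr(\mathcal R)$. The conditional laws on $\mathcal A'$ and $\mathcal B'$ then have density at most $N^2e^{\eta^6N^2}$ and cap probabilities at most $N^2e^{-\eta^2N/5}$. They are spread, so (10) applies. If instead $\Pr(\mathcal R')<N^{-2}\Pr(\mathcal R)$, use $\Phi\ge0$. In both cases,

$$\mathbf E[\mathbf 1_{\mathcal R'}\Phi]\ge c_{i-1}\Pr(\mathcal R')-N^{-2}\Pr(\mathcal R).$$

The set $\mathcal R\setminus\mathcal R'$ is a disjoint union of at most $2e^{\eta^2N/5}$ rectangles. Each is a piece of $\mathcal A$ times $\mathcal B$, or $\mathcal A'$ times a piece of $\mathcal B$.

For such a rectangle $\mathcal S$, expose the paths that decide its cap. If the cap does not occur, the restricted rectangle is empty. If it occurs, apply (11) for $i-1$. Averaging and using (7),

$$\mathbf E[\mathbf 1_{\mathcal S}\Phi]\ge c_{i-1}\Pr(\mathcal S)-e^{-\eta^2N/2}\varepsilon_{i-1}.$$

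These errors sum to at most $2e^{-3\eta^2N/10}\varepsilon_{i-1}\le\varepsilon_i$, which proves (11).

Finally take $i=q$ and the identity frame. For large $N$, we have $c_q\ge1-2\eta^4$ and $\varepsilon_q\le e^{-\eta^7N^2}$. ∎

### D.3 The Cost of Estimating $\Phi$

**Lemma 9.** *Suppose the transcript and public randomness of a two-party protocol determine an estimate $\hat\Phi$ with $\mathbf E|\hat\Phi-\Phi(W)|\le2\eta^4$ on Haar inputs. Then the protocol uses more than $\eta^7N^2$ bits in the worst case.*

*Proof.* Suppose otherwise, and fix all random coins without increasing the average error. The transcripts partition the inputs into at most $2^{\eta^7N^2}$ rectangles. Let $\bar\Phi$ be the conditional mean of $\Phi$ given the transcript. Lemma 8 gives

$$\mathbf E(1-\bar\Phi)_+\le2\eta^4+(2/e)^{\eta^7N^2}\le\tfrac52\eta^4.$$

Since $W$ is Haar, $\mathbf E\bar\Phi=1$, and so $\mathbf E|\bar\Phi-1|\le5\eta^4$. Jensen's inequality gives $\mathbf E|\bar\Phi-\hat\Phi|\le2\eta^4$. Hence

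$$\mathbf E|\Phi-1|\le9\eta^4.\tag{12}$$

Let $\Psi$ be the series for $\Phi-1$ truncated at $j_0$. As $4j_0\le N$, (F3) gives

$$\mathbf E\Psi^2=\frac2{N^2}\sum_{a\le j_0}az^{2a}=\Omega\big(N^{-2}(1-z)^{-2}\big),\qquad\mathbf E\Psi^4=3(\mathbf E\Psi^2)^2.$$

By Hölder's inequality,

$$\mathbf E|\Psi|\ge(\mathbf E\Psi^2/3)^{1/2}=\Omega(\eta^3/L)=\Omega(L^3\eta^4).$$

Since $|\Phi-1-\Psi|\le2N^{-4}$, this contradicts (12). ∎

### D.4 Reduction to Ridge Regression

**The instances.** Take $N=\lfloor\rho^{1/3}\rfloor$ and $d=4sN$, and identify $\mathbb R^d$ with $(\mathbb C^N)^{2s}$. Let $\mathcal U$ be the block cyclic unitary that maps each block to the next by $U_1,V_1,\dots,U_s,V_s$ in turn. Let $M$ be the real $d\times d$ matrix of $(I-\mathcal U)/\sqrt2$. Its rows have unit norm.

Worker 1 holds the $d/2$ rows involving $\mathbf U$, and worker 2 holds those involving $\mathbf V$. Their losses are $\ell_i(u)=\frac12(u-y_i)^2$, with labels $y\in\{\pm1\}^d$. Every other worker holds $d/2$ zero vectors with label zero. Set $\gamma=1$ and

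$$\zeta=z^{1/(2s)},\qquad\lambda n=\nu:=\frac{(1-\zeta)^2}{2\zeta}.$$

Since $1-\zeta\ge(1-z)/(2s)$,

$$\frac{\tilde n}{\lambda n\gamma}=\frac{2sN}\nu\le16s^3\eta^6N^3\le N^3\le\rho.$$

**The optimal value.** Solving the ridge problem gives

$$2nP(w^*)=y^TGy,\qquad G=\nu(MM^T+\nu I)^{-1}.$$

Each eigenvalue $e^{i\theta}$ of $\mathcal U$ gives two eigenvalues of $G$, both equal to

$$\frac{2\nu}{2\nu+|1-e^{i\theta}|^2}=\frac{1-\zeta}{1+\zeta}\operatorname{Re}\frac{1+\zeta e^{i\theta}}{1-\zeta e^{i\theta}}.$$

Moreover, $\operatorname{tr}\mathcal U^{2sa}=2s\operatorname{tr}W^a$, and all other positive powers of $\mathcal U$ have trace zero. Therefore

$$\operatorname{tr}G=h\,\Phi(W),\qquad h:=d\,\frac{1-\zeta}{1+\zeta}\ge N(1-z)\ge1.$$

For uniformly random labels, $y^TGy$ is Hutchinson's trace estimator [28]. It has mean $\operatorname{tr}G$ and variance at most $2\operatorname{tr}G^2\le2\operatorname{tr}G$. Since $\mathbf E\Phi=1$, averaging $2nP(w^*)/h$ over $\eta^{-8}$ independent label vectors estimates $\Phi$ with expected absolute error at most $\sqrt2\,\eta^4$.

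**The simulation.** Suppose a protocol solves these problems as in Theorem 4, with the workers sending at most $B$ bits. The master and the other workers have no private input. Using public randomness, workers 1 and 2 can therefore simulate it with $B$ bits, and both learn its output.

For each of the $\eta^{-8}$ public label vectors, run the protocol $5L$ times independently. After each run, the parties exchange their sums of squared residuals, capped at $d$ and rounded to precision $1/N$. This takes $O(L)$ bits and gives an estimate of $2nP(w)$. Take the minimum of these estimates and $2nP(0)=d$.

Except with probability $2^{-5L}\le N^{-3}$, this minimum is within $O(1/N)$ of $2nP(w^*)$. It is always within $d$. Averaging and dividing by $h$ therefore estimates $\Phi$ with expected error at most

$$\sqrt2\,\eta^4+O(1/N)\le2\eta^4.$$

Lemma 9 now gives $5L\eta^{-8}(B+O(L))>\eta^7N^2$, and so

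$$B\ge\frac{N^2}{6L^{61}}.$$

Since $d=64L^2N$, this is the claimed bound on bits. The argument counts only the messages of workers 1 and 2, who send at most $2db$ bits per round. The number of rounds is thus at least $N/(768\,b\,L^{63})$. ∎
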